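\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\non}{\mathrm{non}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Asymptotic Average Convergence Rate of Evolution Strategies in Continuous Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average convergence rate measures the geometric decay of the expected error of an evolutionary algorithm. In discrete optimization it tends to one minus a spectral radius. Whether it has a limit in continuous optimization was left open. This paper answers the question for the (1+1) evolution strategy with a success rule, alone or mixed with a fixed mutation, on generic smooth functions, including multimodal ones. The limit exists and is given by a max-min formula of spectral radii attached to the critical points. It can be determined by a saddle point rather than by the optimum. The formula covers all positive moments of the error. It yields the exact exponent of the probability of slow convergence, and a threshold on the number of runs needed to calculate the rate from experiments.
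\end{abstract}

\section{Introduction}
A basic question about an evolutionary algorithm (EA) is how quickly its error shrinks. He and Lin~\cite{helin} measure this by the average convergence rate $R(t)=1-(e_t/e_0)^{1/t}$, where $e_t$ is the expected fitness difference after $t$ generations. For a finite search space and random initialization, they prove that $R(t)$ tends to $1-\rho(\Q)$, where $\rho(\Q)$ is the spectral radius of the transition matrix among non-optimal populations. They ask whether $R(t)$ converges in continuous optimization, and leave this open.

Related results fall into two groups. The first group studies the expected error. Chen and He~\cite{chenhe} show that $R(t)\to0$ under a fixed mutation density. They also show that $\liminf R(t)>0$ if a fixed relative improvement has probability bounded below in every state. This condition holds when the step size is set from the distance to the optimum. It fails when the step size is learned during the run, because the step size can then be arbitrarily wrong. The upper limit of $e_t^{1/t}$ is studied in~\cite{tarlowski}.

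The second group studies typical runs of evolution strategies (ESs) that do learn the step size. The (1+1) ES has an almost sure linear rate on positively homogeneous functions~\cite{augerhansen}. Bounds on this rate or on hitting times are known for strongly convex and some more general functions~\cite{akimoto,morinaga,xhe}, and quadratic saddles are passed almost surely~\cite{glasmachers}. The closest work is by Gissler~\cite{gissler}. A non-elitist ES started near a nondegenerate minimum is shown there to converge, with high probability, at the rate of its quadratic model. These results do not determine $R(t)$. The expected error is exponentially small, so runs of exponentially small probability can dominate it, wherever in the landscape they occur.

The aim here is to find the limit of $R(t)$ exactly. To every nonsingular symmetric matrix $H$ and real number $s$ we attach an explicit operator with spectral radius $\rho_H(s)$. For the (1+1) ES with the one-fifth rule, the main theorem reads
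\begin{equation}
\label{eqIntro}
\lim_{t\to\infty}R(t)=1-\max\Big\{\max_{y\text{ optimal}}\rho_{\nabla^2f(y)}(2),\ \max_{y\text{ non-optimal}}\ \inf_{s\le0}\rho_{\nabla^2f(y)}(s)\Big\},
\end{equation}
where $y$ ranges over the critical points below the initial fitness level. Neither convexity nor a good initial state is assumed.

Several tools come from earlier work. The normalized Markov chain and power-like weights for it are from~\cite{augerhansen}. Exponentially weighted kernels are standard for Markov additive processes~\cite{neynummelin}. They are used with small exponents in~\cite{gissler}, together with a coupling to the quadratic model. Expressing a growth rate through returning paths goes back to~\cite{verejones}.

Section~\ref{secDefinition} gives the definitions. Section~\ref{secQuadratic} analyzes quadratic forms, and Section~\ref{secMain} proves the main theorem. Section~\ref{secConnections} links the limit to tail probabilities and gives examples. Section~\ref{secCalculation} treats its calculation from finitely many runs, and Section~\ref{secConclusions} contains the conclusions.

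\section{Definition and Algorithm}
\label{secDefinition}
A function $f:\R^n\to\R$ is minimized by Algorithm~\ref{alg1}, whose state is $\Phi_t=(X_t,\sigma_t)$. The parameters are $\alpha>1>\beta>0$, a mixing probability $\gamma\in[0,1)$, and a bounded, continuous, positive density $u$ on $\R^n$. For $\gamma=0$ this is the standard (1+1) ES~\cite{kern}. For $\gamma>0$ it is a mixed strategy, for instance with Cauchy mutation~\cite{yao}.

\begin{algorithm}
\caption{One generation, from state $(x,\sigma)$} \label{alg1}
\begin{algorithmic}
\STATE \emph{Local step} (probability $1-\gamma$): draw $\xi\sim N(0,I_n)$. If $f(x+\sigma\xi)<f(x)$, go to $(x+\sigma\xi,\alpha\sigma)$; otherwise go to $(x,\beta\sigma)$.
\STATE \emph{Global step} (probability $\gamma$): draw $\zeta\sim u$. If $f(x+\zeta)<f(x)$, go to $(x+\zeta,\max\{\sigma,|\zeta|\})$; otherwise stay at $(x,\sigma)$.
\end{algorithmic}
\end{algorithm}

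A step is a \emph{success} if it lowers $f$, and a \emph{failure} otherwise. The target success rate $a$ is defined by $\alpha^a\beta^{1-a}=1$. We make the usual assumption $a<1/2$, which says that $\sigma_t$ grows on linear functions. Put
\begin{equation}
\theta:=\frac{\ln((1-a)/a)}{\ln(\alpha/\beta)}>0,\qquad
\rho_\lin:=\frac{\alpha^{-\theta}+\beta^{-\theta}}2=\frac1{2a^a(1-a)^{1-a}}<1 .
\end{equation}
For the one-fifth rule, $a=1/5$ and $\rho_\lin\approx0.825$.

The initial step size $\sigma_0>0$ is fixed, and $X_0$ is either fixed or has a bounded density. The following is assumed from Section~\ref{secMain} on.

\begin{assumption}
\label{assumption}
The function $f$ is twice continuously differentiable, $h:=\operatorname{ess\,sup}f(X_0)$ is finite, and $\Omega:=\{f\le h\}$ is bounded. Every critical point $y\in\Omega$ has a nonsingular Hessian $H_y$ and satisfies $f(y)<h$. If $\gamma>0$, the global minimizer is unique.
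\end{assumption}

Among smooth functions with bounded sublevel sets, these conditions are generic. The set $Y$ of critical points in $\Omega$ is finite. It splits into the set $Y_\opt$ of global minimizers and the rest, $Y_\non$.

\begin{definition}[\cite{helin}]
Let $\Delta_t:=f(X_t)-f_\opt$ and $e_t:=\E[\Delta_t]$. The \emph{average convergence rate} is $R(t):=1-(e_t/e_0)^{1/t}$.
\end{definition}

Note that $\Delta_t$ is bounded and nonincreasing. Below, $c$ and $C$ are positive constants that do not depend on $t$ and may change from line to line.

\section{Analysis for Quadratic Forms}
\label{secQuadratic}
Let $H$ be symmetric and nonsingular, possibly indefinite. Run Algorithm~\ref{alg1} with $\gamma=0$ on $q(x):=x^THx/2$. Then $Z_t:=X_t/\sigma_t$ is a Markov chain on $\R^n\setminus\{0\}$. Write $\Pr_z$ and $\E_z$ for the start $\Phi_0=(z,1)$. The failure probability $F(z):=\Pr(q(z+\xi)\ge q(z))$ is continuous on $\R^n$, positive for $z\ne0$, and tends to $1/2$ as $|z|\to\infty$. With $\varphi$ the standard normal density, define for $s\in\R$
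\begin{equation}
\label{eqQ}
\Q_sg(z):=\beta^sF(z)g(z/\beta)+\alpha^{n+s}\int_{q(\alpha z')<q(z)}\varphi(\alpha z'-z)g(z')\,dz' ,
\end{equation}
so that $\Q_s^tg(z)=\E_z[\sigma_t^sg(Z_t)]$. We let $\Q_s$ act on measurable functions with finite norm $\sup|g|/V_s$, where
\begin{equation}
V_s(z):=(1+|z|)^{s+\theta}\,\omega(|z|),\qquad \omega(r):=1+\frac1{r^n(1+\ln^2r)} .
\end{equation}

The function $\omega$ is nonincreasing, and $\omega(|z|)$ is locally integrable on $\R^n$. Let $\xi_1,\dots,\xi_m$ be independent standard normal vectors and $\eta$ a nonzero linear combination of them. For every $k\ge0$,
\begin{equation}
\label{eqUI}
\text{the family }\ \Big(1+\sum\nolimits_i|\xi_i|\Big)^k\omega(|z+\eta|),\quad z\in\R^n,\ \text{ is uniformly integrable}.
\end{equation}
Indeed, $\eta$ has a bounded density under the finite measure $(1+\sum_i|\xi_i|)^k\,d\Pr$.

The two terms of $\Q_sV_s/V_s$ are therefore bounded. As $|z|\to\infty$, they tend to $\beta^{-\theta}/2$ and $\alpha^{-\theta}/2$. As $z\to0$, the second term vanishes and $V_s(z/\beta)/V_s(z)\to\beta^n$. Thus $\Q_s$ is a bounded operator, and
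\begin{equation}
\label{eqLimits}
\lim_{|z|\to\infty}\frac{\Q_sV_s(z)}{V_s(z)}=\rho_\lin,\qquad
\lim_{z\to0}\frac{\Q_sV_s(z)}{V_s(z)}=F(0)\beta^{n+s}.
\end{equation}
Denote its spectral radius by $\rho_H(s):=\lim_{t\to\infty}\|\Q_s^t\|^{1/t}$.

Let $\cC_+:=\{q>0\}$ and $\cC_-:=\{q<0\}$. The chain never leaves $\cC_-$. The sign $\iota\in\{+,-\}$ always refers to a nonempty cone $\cC_\iota$, in which we fix a closed ball $B_\iota$ of positive radius.

\begin{lemma}
\label{lemSteer}
Let $D\subset\cC_\iota$ and $K\subset\R^n$ be compact, with $K\subset\cC_-$ if $\iota=-$. There are $m$, $d$ and $c>0$ such that $\Pr_z(Z_m\in A,\ \sigma_m=e^d)\ge c\,\vol(A)$ for all $z\in D$ and Borel sets $A\subset K$.
\end{lemma}

\begin{IEEEproof}
For $\iota=+$, take $j$ failures, where $q(z/\beta^j)>q(\alpha z')$ on $D\times K$, and then one success. The claim follows from (\ref{eqQ}).

For $\iota=-$, take $m$ successes, where $q(\alpha^mz')<q(z)$ on $D\times K$. On this event $(X_1,\dots,X_m)$ has a continuous positive density on the open set $\{q(z)>q(x_1)>\dots>q(x_m)\}$. The resulting density of $Z_m$ at $z'$ is positive on $D\times K$, and is lower semicontinuous in $(z,z')$ by Fatou's lemma. So it has a positive minimum.
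\end{IEEEproof}

An application of Lemma~\ref{lemSteer} is called \emph{steering}.

\begin{definition}
An \emph{$\iota$-cycle} is a triple $(m,d,w)$ with $m\ge1$ and $w>0$ such that $\Pr_z(Z_m\in B_\iota,\ \sigma_m=e^d)\ge w$ for all $z\in B_\iota$. Let
\begin{equation}
\Lambda_\iota(s):=\sup\{(\ln w+sd)/m:\ (m,d,w)\text{ is an $\iota$-cycle}\}.
\end{equation}
\end{definition}

Cycles exist by Lemma~\ref{lemSteer}, and cycles of equal sign can be concatenated. Since $q(X_t)$ never increases, repeating a cycle shows that $d\le0$ for $\iota=+$ and $d\ge0$ for $\iota=-$.

\begin{theorem}
\label{thmQuadratic}
Let $H$ be symmetric and nonsingular.
\begin{enumerate}
\item $\Lambda_\iota(s)\ge\ln\rho_\lin$ for all $s$. If $\cC_+\ne\emptyset$, then $e^{\Lambda_+(s)}\ge F(0)\beta^{n+s}$, and some $+$-cycle has $d<0$.
\item $\rho_H(s)=\max_\iota e^{\Lambda_\iota(s)}$. The functions $\Lambda_\iota$ are finite and convex, and $\rho_H(0)=1$.
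\item If $H$ is positive definite, then $\rho_H(s)<1$ for $s>0$, and $\inf_{s\le0}\rho_H(s)=1$. If $H$ is indefinite, then $\inf_{s\le0}\rho_H(s)<1$ and $\Lambda_-(-1)<0=\Lambda_-(0)$.
\item If $H$ is negative definite, then $\inf_{s\le0}\rho_H(s)=\rho_\lin$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let $D\subset\cC_\iota$ be the ball $B_\iota$ with its radius enlarged by some $\delta>0$, and fix $\epsilon\in(0,1/2)$. Since $\nabla q\ne0$ on $D$, there are $L$ and $\sigma_*=\beta^{j_0}$ with the following property. From any $x\in D$ and $\sigma\le\sigma_*$, a failure and a success with $|\xi|\le L$ each have probability at least $1/2-\epsilon$. Take $j_0$ so large that also $L\sigma_*\alpha/(\alpha-1)\le\delta$.

Let $j:=\lceil\ln t/\ln(1/\beta)\rceil$. Starting in $B_\iota$, consider outcome sequences in three parts:
\begin{itemize}
\item $j_0+j$ failures;
\item $t$ steps with $\lfloor at\rfloor$ successes, during which $\sigma\le\sigma_*\beta^j$;
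\item as many successes as keep $\sigma\le\sigma_*$.
\end{itemize}
The middle part multiplies $\sigma$ by a factor in $(\beta/\alpha,1]$. So every arrangement of its successes has an admissible cyclic shift, namely one that starts where $\sigma$ is largest. Hence there are at least $\binom t{\lfloor at\rfloor}/t$ such sequences.

If all successes have $|\xi|\le L$, then $X$ moves by at most $L\sigma_*+L\sigma_*/(\alpha-1)\le\delta$ and stays in $D$. The final step size is the same for all sequences and lies in $(\sigma_*/\alpha,\sigma_*]$. So $Z$ ends in a compact subset of $\cC_\iota$ that does not depend on $t$. Steering back to $B_\iota$ gives a cycle with
\begin{equation*}
m=t+O(\ln t),\qquad d=O(1),\qquad w\ge\frac ct\binom t{\lfloor at\rfloor}\Big(\frac12-\epsilon\Big)^m .
\end{equation*}
Letting $t\to\infty$ and then $\epsilon\to0$ gives $\Lambda_\iota(s)\ge\ln\rho_\lin$.

If $\cC_+\ne\emptyset$, then $F(0)>0$. Steer from $B_+$ into $\beta^jB_+$, using one ball $K$ for all $j$. This has probability at least $c\beta^{nj}$. Then $j$ failures lead back to $B_+$, with probability $F(0)^je^{o(j)}$ uniformly. The resulting cycle has $m=j+O(1)$ and $d=j\ln\beta+O(1)$. Letting $j\to\infty$ completes the first part.

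2) Fix $s$, write $\Q$ and $V$ for $\Q_s$ and $V_s$, and let $\lambda:=\max_\iota e^{\Lambda_\iota(s)}$. Every cycle gives $\Q^{jm}V\ge(we^{sd})^j\min_{B_\iota}V$ on $B_\iota$. So $\lambda\le\rho_H(s)$.

For the converse, fix $\lambda'>\lambda$. Both limits in (\ref{eqLimits}) are at most $\lambda$, by part 1 and because $F(0)=0$ when $\cC_+$ is empty. So $\Q V\le\lambda'V$ outside some shell $r_0\le|z|\le r_1$. For $r_2\ge r_1/\beta$ and $\delta>0$, let $D_\iota:=\{z\in\cC_\iota:|z|\le r_2,\ |q(z)|\ge\delta\}$. Split
\begin{equation*}
\Q=\mathbf N+\mathbf G_++\mathbf G_-,
\end{equation*}
where $\mathbf G_\iota$ is the part of the integral in (\ref{eqQ}) over $z'\in D_\iota$ (zero for an empty cone).

First we bound the powers of $\mathbf N$. Let $\chi(z):=(\min\{\max\{|z|,r_0\},r_1/\beta\})^{-L}$. The weight $\chi V$ defines an equivalent norm. Neither a failure nor a success with $|z'|>r_2$ increases $\chi$. So outside the shell these steps contribute at most $\lambda'\chi V$ to $\mathbf N(\chi V)$.

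On the shell, $\chi(z/\beta)=\beta^L\chi(z)$. There failures contribute at most $\lambda'\chi V/2$ for large $L$, and successes with $|z'|>r_2$ contribute at most $\lambda'\chi V/2$ for large $r_2$. With $L$ and $r_2$ fixed,
\begin{equation}
\label{eqGauss}
\varphi(\alpha z'-z)\le CV(z)\qquad\text{for all $z\neq0$ and }|z'|\le r_2 .
\end{equation}
The remaining successes land in $\{|z'|\le r_2,\ |q(z')|<\delta\}$. The integral of $V$ over this set vanishes as $\delta\to0$. So for any $\lambda''>\lambda'$, a small $\delta$ gives $\mathbf N(\chi V)\le\lambda''\chi V$, and hence $\|\mathbf N^j\|\le C\lambda''^j$.

Next, by (\ref{eqGauss}) and since $V$ is bounded on $D_\iota$,
\begin{equation}
\label{eqGQG}
\|\mathbf G_\iota\Q^{j-1}\mathbf G_\iota\|\le C\sum_de^{sd}\int_{D_\iota}\Pr\nolimits_z(Z_j\in D_\iota,\ \sigma_j=e^d)\,dz ,
\end{equation}
where $d$ takes $j+1$ values. Steer from $B_\iota$ to $D_\iota$, run $j$ steps, and steer back. This turns each nonzero integral in (\ref{eqGQG}) into a cycle $(j+O(1),d+O(1),w)$, with $w$ equal to $c$ times the integral. So (\ref{eqGQG}) is at most $C(j+1)\lambda^j$.

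Now expand $\Q^t$ into words in $\mathbf N,\mathbf G_+,\mathbf G_-$. In a nonzero word, every $\mathbf G_+$ precedes every $\mathbf G_-$. Group the words by the first and last positions of these two letters. There are at most $(t+1)^4$ groups. Each is dominated by a product
\begin{equation*}
\mathbf N^{i}\,(\mathbf G_+\Q^{j}\mathbf G_+)\,\mathbf N^{i'}\,(\mathbf G_-\Q^{j'}\mathbf G_-)\,\mathbf N^{i''}
\end{equation*}
of length $t$, where a bracket may also be a single $\mathbf G_\iota$ or absent. Thus $\|\Q^t\|\le C(t+1)^6\lambda''^t$, which proves $\rho_H(s)=\lambda$.

Each $\Lambda_\iota$ is a finite supremum of affine functions, hence convex and continuous. Finally $w\le1$ gives $\rho_H(0)\le1$, and $\Q_0^tV_0\ge1$ gives equality.

3) By (\ref{eqLimits}), $\Q_0V_0\le\lambda V_0+C\mathbf 1_D$ for some $\lambda<1$ and a compact shell $D$. Give each step a weight $g\in[0,1]$ as follows.
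\begin{itemize}
\item If $H$ is positive definite and $s>0$, or if $\iota=-$ and $s<0$, let $g:=(q(X_{k+1})/q(X_k))^{s/2}$.
\item If $H$ is indefinite, $\iota=+$ and $s=0$, let $g$ be the indicator of $Z_{k+1}\in\cC_+$.
\end{itemize}
From $z\in D\cap\cC_\iota$, one step can halve $q$, double $|q|$, or enter $\cC_-$, respectively, with probability bounded below. So $\E_z[g]\le1-c$ there. For a large constant $A$ and all $z\in\cC_\iota$, using $V_0\ge1$,
\begin{equation*}
\E_z[g\,(A+V_0(Z_1))]\le A+\lambda V_0(z)\le\frac{A+\lambda}{A+1}\,(A+V_0(z)).
\end{equation*}
So the expected product of $t$ weights is at most $C((A+\lambda)/(A+1))^t$ on $B_\iota$. An $\iota$-cycle repeated $j$ times contributes at least $c(we^{sd})^j$ to this expectation. Hence $\Lambda_\iota(s)<0$ in all three cases.

For positive definite $H$, the claims follow because $\Lambda_+$ is nonincreasing and $\Lambda_+(0)=0$. For indefinite $H$, continuity gives $\Lambda_+(s)<0$ for $s<0$ near zero, so $\rho_H(s)<1$ there. Also $\rho_H(0)=1$ forces $\Lambda_-(0)=0$.

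4) A step succeeds whenever $z^TH\xi<0$, so $F\le1/2$. Hence $\E_z[\sigma_m^{-\theta}]\le\rho_\lin^m$, and $\Lambda_-(-\theta)\le\ln\rho_\lin$. Parts 1 and 2 give the claim.
\end{IEEEproof}

The theorem describes $\rho_H(s)$ in two ways. The operator norm will give upper bounds on the error for general functions, and cycles will give matching lower bounds.

\section{Analysis for Smooth Functions}
\label{secMain}
For $y\in Y$, let $v_y:=\Pr(f(y+\zeta)<f(y))$ be the probability that a global step improves on $y$. It is zero exactly when $y\in Y_\opt$. Define
\begin{align}
\tau_y(s)&:=\gamma(1-v_y)+(1-\gamma)\rho_{H_y}(s),\\
\label{eqRho}
\rho(p)&:=\max\Big\{\max_{y\in Y_\opt}\tau_y(2p),\ \max_{y\in Y_\non}\inf_{s\le0}\tau_y(s)\Big\},\qquad p>0 .
\end{align}
The infimum has a simple meaning. A run can linger at a saddle by first converging towards it and then moving away. To remain nearby, it must keep the net change of $\ln\sigma$ nonpositive, and $s$ is the Lagrange multiplier of this constraint. We use the following form of duality.

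\begin{lemma}
\label{lemSeparate}
Let $b,M\in\R$, and let $A\subset\R^2$ contain a point $(\nu,\ell)$ with $\nu<b$. Suppose $\sup_{(\nu,\ell)\in A}[\ell-p(\nu-b)]\ge M$ for all $p\ge0$. Then for every $\epsilon>0$, some convex combination of points of $A$, with rational weights, has $\nu<b$ and $\ell>M-\epsilon$.
\end{lemma}

\begin{IEEEproof}
Otherwise the convex hull of $A$ misses this open quadrant and can be separated from it. So there are $p_1,p_2\ge0$, not both zero, with $p_2(\ell-M+\epsilon)\le p_1(\nu-b)$ on $A$. The case $p_2=0$ contradicts the first hypothesis, and $p_2>0$ contradicts the second.
\end{IEEEproof}

\begin{theorem}
\label{thmMain}
Let Assumption~\ref{assumption} hold.
\begin{enumerate}
\item For every $p>0$,
\begin{equation}
\lim_{t\to\infty}(\E[\Delta_t^p])^{1/t}=\rho(p)\ge\gamma+(1-\gamma)\rho_\lin .
\end{equation}
\item The average convergence rate converges, and its limit is $R_\infty:=1-\rho(1)$.
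\item $R_\infty>0$ if and only if $\gamma>0$ or every local minimizer in $\Omega$ is global.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The inequality in part 1 follows from Theorem~\ref{thmQuadratic}. So does part 3, using $\tau_y(0)=1-\gamma v_y$. Part 2 is the case $p=1$. It remains to prove the limit in part 1. Steps a)--d) give the upper bound, and steps e)--g) give the lower bound.

Both bounds use one coupling fact. Drive all runs by the same random choices, and start the $k$th run at $(x^k,\sigma^k)$, where $\sigma^k\to0$ and $(x^k-y)/\sigma^k\to z$ for some $y\in Y$. As $\sigma\to0$, the function $\sigma^{-2}(f(y+\sigma\,\cdot)-f(y))$ converges locally uniformly to the quadratic form $q$ of $H_y$. The level sets of $q$, and those of $f$ in $\Omega$, are null sets. So the following holds for fixed $m$, almost surely for all large $k$.
\begin{itemize}
\item[(C)] During the first $m$ generations, up to the first global success, local steps have the same outcomes as on $q$ from $(z,1)$. A global step succeeds exactly when $f(y+\zeta)<f(y)$.
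\end{itemize}

\emph{a) A potential function.} Fix $\lambda>\rho(p)$. Put $s_y:=2p$ for $y\in Y_\opt$. For $y\in Y_\non$, choose $s_y\le0$ with $\tau_y(s_y)<\lambda$. Let $\dist(x)$ be the distance from $x$ to $Y$, and $\hat\sigma:=\min\{\sigma,1\}$. On $(\Omega\setminus Y)\times(0,\infty)$, where the chain lives almost surely, define
\begin{equation}
W(x,\sigma):=\hat\sigma^{-\theta}\,\omega\big(\dist(x)/\hat\sigma\big)\prod_{y\in Y}(\hat\sigma+|x-y|)^{s_y+\theta}.
\end{equation}
If $y$ is a nearest critical point and $r:=\hat\sigma+\dist(x)$, then up to constant factors
\begin{equation}
\label{eqW}
W(x,\sigma)\asymp r^{s_y}\,(r/\hat\sigma)^\theta\,\omega\big(\dist(x)/\hat\sigma\big).
\end{equation}
Hence $\Delta_t^p\le CW(\Phi_t)$ and $\E[W(\Phi_0)]<\infty$. We claim that in every state
\begin{equation}
\label{eqOneStep}
\E[W(\Phi_1)\mid\Phi_0]\le CW(\Phi_0).
\end{equation}

In a local step, $\hat\sigma$ changes by a factor in $[\beta,\alpha]$. Since $\Omega$ is bounded, $x$ moves by at most $C\hat\sigma(1+|\xi|)$. So each $\hat\sigma+|x-y|$ changes by a factor of at most $C(1+|\xi|)$ in either direction. The factor $\omega\ge1$ does not increase after a failure. After a success it is at most $\sum_y\omega(|(x-y)/\sigma+\xi|/\alpha)$. Thus (\ref{eqUI}) bounds the contribution of local steps.

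A global failure changes nothing. Mark the quantities after a global success by primes. Since $|\zeta|\le\operatorname{diam}\Omega$, we have $\hat\sigma'\asymp\hat\sigma+|\zeta|$ and $r'\asymp r+|\zeta|$. So $r'/\hat\sigma'\le Cr/\hat\sigma$. The new factor $\omega$ is at most $\omega(\dist(x'))$, which has bounded expectation because $u$ is bounded.

By (\ref{eqW}) it remains to check $r'^{\,s_{y'}}\le Cr^{s_y}$. This is clear unless $r$ is small, so suppose it is.
\begin{itemize}
\item If $y$ is optimal, it is the unique optimum. Then $f(x')<f(x)$ gives $|x'-y|\le C|x-y|$, so $y'=y$ and $r'\le Cr$.
\item If $y$ is non-optimal and $y'=y$, use $r'\ge cr$ and $s_y\le0$.
\item If $y$ is non-optimal and $y'\ne y$, then $|\zeta|\ge c$. So $r'^{\,s_{y'}}\le C$, while $r^{s_y}\ge1$.
\end{itemize}
This proves (\ref{eqOneStep}).

\emph{b) Small step sizes.} Let $\mathbf P_y:=\gamma(1-v_y)\mathbf I+(1-\gamma)\Q_{s_y}$, built from $H_y$. Its spectral radius is at most $\tau_y(s_y)$. Choose $m$ so that $\|\mathbf P_y^m\|$, $\tau_y(s_y)^m$ and $(\gamma+(1-\gamma)\rho_\lin)^m$ are at most $\lambda^m/4$ for all $y$. We claim that there is $\sigma_*>0$ such that
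\begin{equation}
\label{eqBlock}
\E\big[W(\Phi_m)/W(\Phi_0);\ \text{no global success}\ \big|\ \Phi_0=(x,\sigma)\big]\le\lambda^m/2
\end{equation}
whenever $\sigma\le\sigma_*$.

Suppose (\ref{eqBlock}) fails along a sequence $(x^k,\sigma^k)$ with $\sigma^k\to0$. There are finitely many outcome sequences. On each of them, the estimates in a) bound the ratio by a constant multiple of a sum of variables of the form (\ref{eqUI}). So the ratios are uniformly integrable. Along a subsequence, one of three cases holds.
\begin{itemize}
\item $(x^k-y)/\sigma^k\to z\ne0$ for some $y\in Y$. By (C), the left side of (\ref{eqBlock}) tends to $\mathbf P_y^mV_{s_y}(z)/V_{s_y}(z)\le\|\mathbf P_y^m\|$.
\item $(x^k-y)/\sigma^k\to0$ for some $y\in Y$. The factor $\omega$ in $W(\Phi_0)$ tends to infinity, so outcome sequences with a success contribute nothing in the limit. By (C), the limit is $(\gamma(1-v_y)+(1-\gamma)F(0)\beta^{n+s_y})^m$. This is at most $\tau_y(s_y)^m$ by Theorem~\ref{thmQuadratic}.
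\item $\dist(x^k)/\sigma^k\to\infty$. Nondegeneracy gives $|\nabla f|\ge c\,\dist$ on $\Omega$. So along a further subsequence, $(f(x^k+\sigma^k\,\cdot)-f(x^k))/(\sigma^k|\nabla f(x^k)|)$ converges locally uniformly to a nonzero linear function. In the limit, local steps succeed independently with probability $1/2$. A success multiplies $W$ by $\alpha^{-\theta}$ and a failure by $\beta^{-\theta}$. The upper limit is at most $(\gamma+(1-\gamma)\rho_\lin)^m$.
\end{itemize}
Each bound is at most $\lambda^m/4$, a contradiction.

\emph{c) Other steps are rare.} Let $N_t$ count, among the first $t$ generations, the global successes and the local steps taken with $\sigma>\sigma_*$. Let $J_t$ count the successes that are global or are taken with $\sigma>\sigma_*/\alpha$. The integer $\lceil\ln^+(\sigma/\sigma_*)/\ln(1/\beta)\rceil$ drops by one at every local failure with $\sigma>\sigma_*$. It rises only at steps counted by $J_t$, and by a bounded amount. Hence $N_t\le C(1+J_t)$.

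Fix $j$ generations. On the event that all are counted by $J_t$, their offspring have a joint density of at most $C^j$. These offspring lie in $\Omega$ and have strictly decreasing fitness. By symmetry, the set of such $j$-tuples has volume at most $\vol(\Omega)^j/j!$. Thus $\Pr(J_t\ge j)\le2^tC^j/j!$, and
\begin{equation}
\label{eqRare}
\lim_{t\to\infty}\Pr(N_t>\epsilon t)^{1/t}=0\qquad\text{for every }\epsilon>0 .
\end{equation}

\emph{d) The upper bound.} In every state, $\E[W(\Phi_m);N_m=0\mid\Phi_0]\le\lambda^mW(\Phi_0)/2$. For $\sigma\le\sigma_*$ this follows from (\ref{eqBlock}). For $\sigma>\sigma_*$, the event $N_m=0$ requires $m$ global failures, and $\gamma^m\le\lambda^m/4$.

By (\ref{eqOneStep}), a small $\delta\in(0,1)$ therefore satisfies $\E[\delta^{N_m}W(\Phi_m)\mid\Phi_0]\le\lambda^mW(\Phi_0)$ in every state. Iteration gives $\E[\delta^{N_t}W(\Phi_t)]\le C\lambda^t$, and so
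\begin{equation*}
\E[\Delta_t^p]\le C\delta^{-\epsilon t}\lambda^t+C\Pr(N_t>\epsilon t).
\end{equation*}
Use (\ref{eqRare}), let $\epsilon\to0$, and then let $\lambda\downarrow\rho(p)$. This gives $\limsup(\E[\Delta_t^p])^{1/t}\le\rho(p)$.

\emph{e) Cycles on $f$.} Fix $y\in Y$. With the balls $B_\iota$ of $H_y$, put $S_\iota(\sigma):=\{(y+\sigma z,\sigma):z\in B_\iota\}$. An \emph{$\iota$-loop} at $y$ is a triple $(m,d,w)$, with $m\geq1$, $\iota d\le0$ and $w>0$, that has the following property for all small $\sigma$. From every state of $S_\iota(\sigma)$, Algorithm~\ref{alg1} is in $S_\iota(e^d\sigma)$ after $m$ generations with probability at least $w$. Loops of equal sign can be concatenated.

Apply (C) both to $f$ and to $q$, and use the compactness of $B_\iota$. It follows that over a fixed horizon, up to the first global success, the local steps on $f$ from $(y+\sigma z,\sigma)$ and on $q$ from $(z,1)$ have equal outcomes with probability tending to one as $\sigma\to0$, uniformly in $z\in B_\iota$. So steering carries over to $f$. Moreover, inserting $i$ global failures into an $\iota$-cycle $(m,d,w)$ gives the loop
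\begin{equation*}
\Big(m+i,\ d,\ \tfrac12\tbinom{m+i}i\,\gamma^i(1-v_y)^i(1-\gamma)^mw\Big),
\end{equation*}
where $i=0$ if $\gamma=0$. Apply this to the cycle repeated $j$ times, with
\begin{equation*}
i=\left\lfloor\frac{jm\,\gamma(1-v_y)}{(1-\gamma)(we^{sd})^{1/m}}\right\rfloor ,
\end{equation*}
and let $j\to\infty$. Stirling's formula and Theorem~\ref{thmQuadratic} give
\begin{equation}
\label{eqLoops}
\sup\{(\ln w+sd)/m:\ (m,d,w)\text{ is a loop at }y\}\ge\ln\tau_y(s),\qquad s\in\R .
\end{equation}

Suppose $y$ is not a local maximizer, and let $K\subset\Omega\times(0,\infty)$ be a compact set of states on which $f>f(y)$. For every large $j$, the run can go from $(x,\sigma)\in K$ to $S_+(\alpha\beta^j\sigma)$ by $j$ local failures and one success. The probability of this is bounded below on $K$, since offspring outside $\Omega$ always fail. We call this \emph{entering} at $y$. Since $f(y)<h$, the initial state lies in some such $K$ with positive probability.

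\emph{f) Optimal points.} Let $y\in Y_\opt$ and let $(m,d,w)$ be a loop at $y$. Enter at $y$ and repeat the loop $\lceil t/m\rceil$ times. The error on $S_+(\sigma)$ is at least $c\sigma^2$, and earlier errors are no smaller. So, uniformly over starts in $K$,
\begin{equation}
\label{eqOpt}
\Pr(\Delta_t\ge ce^{2dt/m})\ge cw^{t/m}.
\end{equation}
With (\ref{eqLoops}), this gives $\liminf(\E[\Delta_t^p])^{1/t}\ge\tau_y(2p)$.

\emph{g) Non-optimal points.} By Theorem~\ref{thmQuadratic}, the term of a local maximizer in (\ref{eqRho}) is at most that of an optimal point. So let $y\in Y_\non$ be any other point, and put $M:=\ln\inf_{s\le0}\tau_y(s)$. Some loop at $y$ has $d<0$. By (\ref{eqLoops}), Lemma~\ref{lemSeparate} applies to the points $(d/m,(\ln w)/m)$ with $b=0$ and $p=-s$. It gives a finite list of loops, with repetitions, such that
\begin{equation*}
\sum d<0,\qquad\sum\ln w>(M-\epsilon)\sum m .
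\end{equation*}

Let $j:=\lceil t/\sum m\rceil$. Enter at $y$ and run the $+$-loops of the list $j$ times. If the list has $-$-loops, steer from $B_+$ to $B_-$ and run them $j$ times. Between loops, $\sigma$ never exceeds a constant multiple of its value on entering. So all loops apply if that value is small. We conclude that with probability at least $ce^{(M-\epsilon)t}$, at a fixed generation $t'\ge t$,
\begin{equation}
\label{eqNon}
\Phi_{t'}\in S_\iota(\sigma)\text{ for a small }\sigma\ge ce^{-Ct},\qquad\text{and}\qquad\Delta_{t'}\ge(f(y)-f_\opt)/2 .
\end{equation}
Hence $\liminf(\E[\Delta_t^p])^{1/t}\ge e^M$, which completes the proof.
\end{IEEEproof}

Theorem~\ref{thmMain} is a continuous counterpart of the identity $R_\infty=1-\rho(\Q)$ in~\cite{helin}, and for $\gamma=0$ it gives (\ref{eqIntro}). In that case the limit depends on $f$ only through finitely many Hessians. In particular, on a strongly convex $C^2$ function it equals the limit for the quadratic model at the optimum, from every non-optimal initial state.

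\section{Connections}
\label{secConnections}
The limit bounds the expected time to reach an error of at most $\epsilon$. This time equals $\sum_t\Pr(\Delta_t>\epsilon)\le\sum_t\min\{1,e_t/\epsilon\}$. So if $R_\infty>0$, it is at most $(1+o(1))\ln\epsilon/\ln(1-R_\infty)$ as $\epsilon\to0$.

The link to fixed budget performance is exact. The next theorem gives the probability that a run is slower than a prescribed linear rate.

\begin{theorem}
\label{thmTail}
Let Assumption~\ref{assumption} hold, with a unique global minimizer $y^*$. For every $b>0$,
\begin{equation}
\lim_{t\to\infty}\frac1t\ln\Pr(\Delta_t\ge e^{-bt})=-I(b),\qquad I(b):=\sup_{p>0}\,[-pb-\ln\rho(p)].
\end{equation}
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Markov's inequality and Theorem~\ref{thmMain}. If $R_\infty=0$, then $\rho\equiv1$ and $I\equiv0$, and (\ref{eqNon}) with $M=0$ gives the lower bound. So assume $R_\infty>0$. Among the points treated in step g), let $y$ have the largest value $M$. If there is no such point, omit $y$ and $M$ below.

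We first show that a run satisfying (\ref{eqNon}) can be continued, with probability at least $ce^{-\epsilon t}$, to a compact set $K$ of non-optimal states that does not depend on $t$.
\begin{itemize}
\item If $\gamma>0$, use one global success into a fixed closed ball on which $f_\opt<f<(f(y)+f_\opt)/2$. The new step size is bounded above and away from zero.
\item If $\gamma=0$, then $y$ is a saddle. Since $\Lambda_-(-1)<0=\Lambda_-(0)$, there are $-$-cycles with $d>0$ and $|\ln w|/d$ arbitrarily small. By step e) there are such loops as well. Steer to $B_-$ if necessary, and repeat such a loop until $\sigma$ exceeds a small fixed threshold. This raises $\ln\sigma$ by at most $Ct+O(1)$, so it suffices to take $|\ln w|/d\le\epsilon/C$.
\end{itemize}

Let $A$ consist of $(0,M)$ and the points $(-2d/m,(\ln w)/m)$ for all loops at $y^*$. Its points have $\nu\ge0$ and $\ell\le0$. By (\ref{eqLoops}), $\sup_A(\ell-p\nu)\ge\ln\rho(p)$ for $p>0$. Hence $\sup_A[\ell-p(\nu-b)]\ge-I(b)$ for $p>0$, and also for $p=0$ by letting $p\to0$. Since $\rho(p)\ge\rho_\lin$ for all $p$, some point of $A$ has $\nu<b$.

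Apply Lemma~\ref{lemSeparate} and concatenate the loops that occur. This gives $\phi\in[0,1]$ and one loop at $y^*$ with
\begin{equation*}
-2\phi d/m<b,\qquad(1-\phi)M+\phi(\ln w)/m>-I(b)-\epsilon .
\end{equation*}
Use (\ref{eqNon}) for $\lceil(1-\phi)t\rceil$ generations, continue to $K$, and then use (\ref{eqOpt}) for $\lceil\phi t\rceil$ generations. This takes at least $t$ generations and leaves an error of at least $e^{-bt}$ for large $t$. Its probability is at least $ce^{-(I(b)+3\epsilon)t}$.
\end{IEEEproof}

Two examples show that the non-optimal terms in (\ref{eqRho}) matter.

First, suppose $\Omega$ contains non-global local minimizers. Such a point contributes $1-\gamma v_y$ to (\ref{eqRho}). By Theorem~\ref{thmQuadratic}, all other terms stay away from one as $\gamma\to0$. So for all small $\gamma>0$,
\begin{equation}
R_\infty=\gamma\min\{v_y:\ y\in\Omega\text{ is a non-global local minimizer}\}.
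\end{equation}
The limit is then exactly the smallest escape probability per generation.

Second, let $\gamma=0$ and $n\ge2$. Suppose $\Omega$ contains a saddle with Hessian $H=\mathrm{diag}(1,\dots,1,-\delta)$, where $0<\delta\le1$. We show that
\begin{equation}
\label{eqSaddle}
R_\infty\le C(n,\alpha,\beta)\sqrt\delta ,
\end{equation}
however well conditioned the optimum is.

Start the chain of Section~\ref{secQuadratic} in $\cC_-$ and consider $U:=|x_n|+\sigma$. A success requires $|x_1+\sigma\xi_1|\le\sqrt\delta\,|x_n+\sigma\xi_n|$. Given $\xi_n$, this has probability at most $\sqrt\delta(|x_n|/\sigma+|\xi_n|)$. A success raises $U$ by at most $\sigma(\alpha+|\xi_n|)$, and a failure lowers it. So $\E[U_t]\le U_0(1+C\sqrt\delta)^t$.

For $s\le0$ we have $\sigma_t^sV_s(Z_t)\ge(2U_t)^s$, so Jensen's inequality gives $\rho_H(s)\ge(1+C\sqrt\delta)^s$. Also $\rho_H(s)\ge F(0)\beta^{n+s}\ge\beta^{n+s}/2$, which is at least one for $s\le-n-\ln2/\ln(1/\beta)$. The two bounds prove (\ref{eqSaddle}).

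\section{Calculation and Alternative Rate}
\label{secCalculation}
In experiments, $e_t$ is replaced by the mean $\hat e_t$ over $T$ independent runs, which gives $\hat R(t):=1-(\hat e_t/\hat e_0)^{1/t}$~\cite{helin}. This is consistent for fixed $t$ as $T\to\infty$. To estimate $R_\infty$, however, the sample must contain the rare runs that dominate $e_t$. The resulting threshold has the same form as in Derrida's random energy model~\cite{derrida}.

\begin{theorem}
\label{thmRuns}
Under the conditions of Theorem~\ref{thmTail}, let $T=T(t)$ satisfy $(\ln T)/t\to\kappa\in[0,\infty)$. Put
\begin{equation}
\rho_\kappa:=\inf_{0<p\le1}\big(\rho(p)\,e^{\kappa(1-p)}\big)^{1/p}\le\rho(1).
\end{equation}
\begin{enumerate}
\item $\Pr(\hat R(t)<1-\rho_\kappa-\epsilon)\to0$ for every $\epsilon>0$.
\item If $\kappa>0$, then $\hat R(t)\to1-\rho_\kappa$ in probability.
\item $1-\rho_\kappa=R_\infty$ if and only if $\kappa\ge\kappa_c:=(\ln\rho)'(1-)-\ln\rho(1)$.
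\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Since $\Delta_0$ is bounded and positive, $\hat e_0^{1/t}\to1$ in probability.

1) For $p\le1$, subadditivity of the $p$th power gives $\E[\hat e_t^{\,p}]\le T^{1-p}\E[\Delta_t^p]$. Apply Markov's inequality and Theorem~\ref{thmMain}.

2) Let $I(b)<\kappa$. By Theorem~\ref{thmTail}, the number of runs with $\Delta_t\ge e^{-bt}$ is binomial with mean tending to infinity. So it is at least half its mean with probability tending to one, and then $\hat e_t\ge e^{-(b+I(b))t-o(t)}$. It remains to optimize over $b$.

The function $\ln\rho$ is convex and nonincreasing, so $\sup_{b>0}[-pb-I(b)]=\ln\rho(p)$. Since $\rho(p)\to1$ as $p\to0$, some $b$ has $I(b)<\kappa$. This is Slater's condition for the convex function $I$. Lagrange duality, with multiplier $1/p-1\ge0$, now gives
\begin{equation*}
\sup_{b:\,I(b)<\kappa}[-b-I(b)]=\inf_{0<p\le1}\frac{\sup_{b>0}[-pb-I(b)]+\kappa(1-p)}p=\ln\rho_\kappa .
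\end{equation*}

3) The equality $\rho_\kappa=\rho(1)$ means that $\kappa+\ln\rho(1)\ge(\ln\rho(1)-\ln\rho(p))/(1-p)$ for all $p<1$. By convexity, the supremum of the right side is $(\ln\rho)'(1-)$.
\end{IEEEproof}

Suppose $R_\infty>0$ and a non-optimal point strictly dominates the optimum in (\ref{eqRho}) at $p=1$. Then $\rho$ is constant near $p=1$, and $\kappa_c=-\ln(1-R_\infty)>0$. In this case any subexponential number of runs overestimates $R_\infty$ in the limit.

For unknown $f_\opt$, the alternative rate of~\cite{helin} compares successive differences of $f_t:=\E[f(X_t)]$ over a time interval. Take this interval equal to $t$. If $R_\infty>0$, then Theorem~\ref{thmMain} gives $e_{2t}/e_t\to0$, and therefore
\begin{equation}
\lim_{t\to\infty}\left(1-\left|\frac{f_{2t}-f_t}{f_t-f_0}\right|^{1/t}\right)=R_\infty .
\end{equation}

\section{Conclusions}
\label{secConclusions}
The average convergence rate of the (1+1) ES with a success rule has a limit on generic smooth functions, with or without an additional fixed mutation. Each critical point contributes one term built from spectral radii, and the slowest point determines the limit. The same spectral radii give all positive moment exponents of the error. With a unique optimum, they also give the probability of slow runs and the sample size needed to observe the limit.

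The numbers $\rho_H(s)$ are characterized by an operator and by cycles, but no closed form is obtained. The analysis also does not cover degenerate or nonsmooth critical points, populations, or covariance matrix adaptation. For non-elitist algorithms, the estimate (\ref{eqRare}) would need a new proof, since it uses the monotonicity of the fitness.

\end{document}
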